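\documentclass{llncs}
\usepackage{amsmath,amssymb,latexsym}

\def\qed{\hfill$\Box$}
\newcommand{\tuple}[1]{\langle #1 \rangle}
\newcommand{\HT}{\mathbf{HT}}
\newcommand{\Int}{\mathbf{Int}}
\newcommand{\At}{\mathit{At}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Rv}{\textup{(R$_\vee$)}}
\newcommand{\Rw}{\textup{(R$_\wedge$)}}
\newcommand{\W}{\textup{(W)}}

\title{The Negation-Free Laws of Ordered Disjunction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Cabalar characterised ordered disjunction as the derived connective
$F\times G = F\vee(\neg F\wedge G)$ of the logic of Here-and-There ($\HT$) and
verified a number of its laws. We ask which laws are missing, for propositional
formulas built from $\bot$, $\wedge$, $\vee$ and $\times$. We show that his
laws, with those of distributive lattices, are complete for
\emph{intuitionistic} logic, and that one further law makes them complete for
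$\HT$, that is, for strong equivalence. Both results also hold for reasoning
from equational hypotheses. If $\wedge$ or $\vee$ is dropped, finitely many
equations still capture strong equivalence, but reasoning from hypotheses in
$\HT$ needs an inference rule that no equations can replace. We then prove that
the formulas built from $\bot$, $\vee$ and $\times$, which are the rule heads of
disjunctive programs with ordered disjunction, correspond up to strong
equivalence exactly to antimatroids. Every such head has a strongly equivalent
ordered disjunctive normal form, and a shortest one can be computed in
polynomial time. Minimising a head with nesting allowed is NP-complete.
\end{abstract}

\section{Introduction}

Logic Programs with Ordered Disjunction (LPODs)~\cite{BNS04} express preferences
in Answer Set Programming through rule heads $a\times b$, read as ``$a$ if
possible, and otherwise $b$.'' The connective has since been combined with
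regular disjunction, in the \emph{disjunctive} LPODs (DLPODs) of~\cite{KLOP08},
and nested more freely in~\cite{CN11}. Its preferred answer sets have been
studied through reducts~\cite{FTW08} and through a four-valued
logic~\cite{CRT21,CNR22}. Cabalar~\cite{Cab10} showed that the answer sets of an
LPOD, before any preference is applied, are its equilibrium models~\cite{Pea97}
when $\times$ is read as a derived operator of the logic of Here-and-There
($\HT$). This allowed him to test candidate laws one at a time. Associativity
and some forms of distributivity hold, and other forms fail. One of the failures
is a rewriting step that~\cite{KLOP08} uses to reach \emph{ordered disjunctive
normal form} (ODNF), and he concluded that some DLPODs cannot be reduced to that
form under the $\HT$ reading.

In this paper we ask whether the list of laws in~\cite{Cab10} is complete. One
can always unfold $\times$ and reason about negation, but we want a calculus
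that rewrites formulas built from $\bot,\wedge,\vee,\times$ without leaving
their language. The answer is that the list is complete for a different logic:
together with the lattice laws, it axiomatises ordered disjunction in
intuitionistic logic. For $\HT$, it suffices to add the single law that
$(F\wedge G)\times D$ entails $(F\times D)\vee(G\times D)$. We also settle the
two fragments that lack $\wedge$ or $\vee$, with and without hypotheses
(Theorem~\ref{th:main}). This contrasts with $\times$ alone, for which no finite
system is complete for $\HT$ with hypotheses~\cite{MSS}. We then determine what
the conjunction-free fragment can express. Its formulas, up to strong
equivalence, are the antimatroids (Theorem~\ref{th:anti}). Every DLPOD turns out
to have a strongly equivalent ODNF after all, and an optimal ODNF of each head
can be found in polynomial time (Theorem~\ref{th:odnf}), although minimising
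nested heads is NP-complete (Theorem~\ref{th:np}). Throughout, we work with
ground formulas and the $\HT$ reading of answer sets. The selection of preferred
answer sets is not considered.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:laws} presents the laws
and proves their completeness. Section~\ref{sec:dlpod} studies DLPOD heads and
compares the results with earlier work, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:pre}

We fix a finite set $\Sigma$ of atoms. Intuitionistic logic ($\Int$) is
interpreted in Kripke models, where each formula denotes an upward closed set of
worlds. These sets form a Heyting algebra. An $\HT$ \emph{interpretation}
$\tuple{H,T}$, with $H\subseteq T\subseteq\Sigma$, is a Kripke model with two
worlds, $H$ below $T$. We write its three upward closed sets as $0<1<2$. An atom
has value $2$ if it is in $H$, value $1$ if it is in $T\setminus H$, and value
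$0$ otherwise, and $\tuple{H,T}\models F$ means that $F$ has value $2$. Theories
are \emph{strongly equivalent}, written $\equiv_s$, if they have the same
equilibrium models whatever theory is added to both. We only use this notion
through the following result.

\begin{theorem}[From~\cite{LPV01}]
Strong equivalence coincides with equivalence in $\HT$.\qed
\end{theorem}

\subsection{Terms and equations}

Following~\cite{Cab10}, $F\times G$ stands for $F\vee(\neg F\wedge G)$. We
usually write it $FG$, binding more tightly than $\wedge$ and $\vee$. On the
three values of $\HT$, the connectives $\wedge$ and $\vee$ are minimum and
maximum, while $xy$ is $x$ if $x\neq0$ and $y$ otherwise.

Let $K$ be one of $\{\wedge,\vee\}$, $\{\wedge\}$, $\{\vee\}$. A
\emph{$K$-term} is built from atoms and $\bot$ using $\times$ and the
connectives in $K$. We write $\At(F)$ for the set of atoms of $F$. A \emph{word}
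is a product of atoms, the empty word being $\bot$. An \emph{ODNF} is a
disjunction of words.

Let $\Gamma$ be a set of equations between terms, called \emph{hypotheses}, and
let $L$ be $\Int$ or $\HT$. We write $\Gamma\models_L F=G$ if $F$ and $G$ have
the same value in every model of $L$ in which both sides of each hypothesis have
the same value. Reading hypotheses as biconditionals,
$\Gamma\models_{\HT}F=G$ says that $\Gamma\cup\{F\}\equiv_s\Gamma\cup\{G\}$. The
definition of an auxiliary atom is a typical hypothesis. \emph{Derivations} use
the hypotheses, all instances of the given laws and rules, and the usual rules
for equality, including replacement of equals. There is no substitution into
hypotheses. The notation $x\leq y$ abbreviates $x\vee y=y$ or $x\wedge y=x$,
whichever the language allows.

\subsection{Antimatroids}

An \emph{antimatroid} over $\Sigma$ is a family of subsets of $\Sigma$, called
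\emph{feasible}, with three properties: it contains $\emptyset$, it is closed
under union, and every nonempty feasible set stays feasible after the removal of
some element. We do not require $\Sigma$ to be feasible. A word without
repetitions is \emph{feasible} if $\At(p)$ is feasible for each of its prefixes
$p$. Every feasible set is the set of atoms of a feasible word. A \emph{path} is
a nonempty feasible set that is not a union of smaller feasible sets. Every
feasible set is a union of paths.

\section{The Laws of Ordered Disjunction}\label{sec:laws}

The following laws all appear in Section~3 of~\cite{Cab10}:
\begin{gather}
x(yz)=(xy)z, \qquad \bot x=x=x\bot, \qquad xyx=xy, \label{l:band}\\
x(y\vee z)=xy\vee xz, \label{l:or}\\
x(y\wedge z)=xy\wedge xz, \label{l:and}\\
x\wedge yz=(x\wedge y)(x\wedge z). \label{l:res}
\end{gather}
Let $E_{\{\wedge,\vee\}}$ consist of \eqref{l:band}--\eqref{l:res} and the laws
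of distributive lattices with least element $\bot$. The latter are
associativity, commutativity, idempotence, absorption, distributivity,
$x\wedge\bot=\bot$ and $x\vee\bot=x$. By \eqref{l:res} and absorption,
$(x\vee y)\wedge xy=xy$, so $E_{\{\wedge,\vee\}}$ proves
\begin{equation}
xy\leq x\vee y. \label{l:below}
\end{equation}
Let $E_{\{\wedge\}}$ consist of the laws of $E_{\{\wedge,\vee\}}$ that do not
mention $\vee$. Let $E_{\{\vee\}}$ consist of those that do not mention
$\wedge$, together with \eqref{l:below}. A \emph{$K$-algebra} is an algebra
satisfying $E_K$. Note that \eqref{l:band} gives $xx=x$ and, more generally,
$px=p$ whenever $x$ is a factor of the product $p$.

We need one new law and two rules:
\begin{gather}
(x\wedge y)z\leq xz\vee yz, \tag{W}\\
\text{from } s\leq m\vee xy \text{ infer } s\leq m\vee xs, \tag{R$_\vee$}\\
\text{from } xs=xt \text{ and } ys=yt \text{ infer }
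(x\wedge y)s=(x\wedge y)t. \tag{R$_\wedge$}
\end{gather}

\begin{proposition}[Soundness]\label{prop:sound}
The laws \eqref{l:band}--\eqref{l:below} and the rule \Rv{} hold in every
Heyting algebra. The law \W{} and the rule \Rw{} hold in $\HT$.
\end{proposition}
\begin{proof}
In a Heyting algebra $\neg(xy)=\neg x\wedge\neg y$. So both bracketings of $xyz$
equal $x\vee(\neg x\wedge y)\vee(\neg x\wedge\neg y\wedge z)$, and
\eqref{l:band} follows. Laws \eqref{l:or} and \eqref{l:and} follow from
distributivity, \eqref{l:res} follows from
$x\wedge\neg(x\wedge y)=x\wedge\neg y$, and \eqref{l:below} is clear. The
premise of \Rv{} gives $s\leq m\vee x\vee\neg x$, and hence
$s\leq m\vee x\vee(\neg x\wedge s)$.

In $\HT$, if $x\wedge y\neq0$, the left side of \W{} is $x\wedge y\leq xz$, and
both sides of the conclusion of \Rw{} are $x\wedge y$. Otherwise $x=0$ or $y=0$.
Then the left side of \W{} is one of the disjuncts on its right, and one premise
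of \Rw{} says $s=t$.\qed
\end{proof}

We begin the completeness proof with some consequences of the laws.

\begin{lemma}\label{lem:basic}
The following hold in every $K$-algebra $A$.
\begin{enumerate}
\item[(a)] If $y\leq y'$ then $xy\leq xy'$. Moreover $x\leq xy$, and $y\leq x$
implies $xy=x$.
\item[(b)] If $x\leq t$ and $y\leq t$ then $xy\leq t$.
\item[(c)] For each $z$, the map $x\mapsto zx$ preserves $\times$ and the
connectives in $K$. Its image $zA$, with $z$ in the role of $\bot$, satisfies
every law that $A$ satisfies.
\item[(d)] If $\wedge\in K$ and $x\wedge y=\bot$, then $x\wedge ys=x\wedge s$
for all $s$, and $xy=yx$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Monotonicity follows from \eqref{l:or} or \eqref{l:and}. It gives
$x=x\bot\leq xy$, and $xy\leq xx=x$ when $y\leq x$.

(b) Use \eqref{l:below} if $\vee\in K$. Otherwise \eqref{l:res} gives
$t\wedge xy=xy$.

(c) We have $(zx)(zy)=z(xy)$ by \eqref{l:band}, and $z\bot=z$. With
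\eqref{l:or} and \eqref{l:and}, this makes $zA$ a homomorphic image of $A$.

(d) The first claim is immediate from \eqref{l:res}. Taking $s=x$ gives
$x\leq yx$. As $y\leq yx$ too, (b) gives $xy\leq yx$, and the converse is
symmetric.\qed
\end{proof}

When both lattice connectives are present, the rules are redundant.

\begin{lemma}\label{lem:rules}
Every $\{\wedge,\vee\}$-algebra $A$ satisfies \Rv. If $A$ satisfies \W, it also
satisfies \Rw.
\end{lemma}
\begin{proof}
Two uses of \eqref{l:res} give $s\wedge xy=s\wedge x(s\wedge y)\leq xs$. So
$s\leq m\vee xy$ implies $s=(s\wedge m)\vee(s\wedge xy)\leq m\vee xs$.

For \Rw, pass to the image $(x\wedge y)A$, in which the images of $x$ and $y$
meet in the least element. By Lemma~\ref{lem:basic}(c), it is thus enough to
prove $s=t$ from $xs=xt$, $ys=yt$ and $x\wedge y=\bot$. By
Lemma~\ref{lem:basic}(d),
\[
x\wedge s=x\wedge ys=x\wedge yt=x\wedge t\leq t.
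\]
Hence $s\wedge xs=s\wedge xt=(s\wedge x)(s\wedge t)\leq t$ by
Lemma~\ref{lem:basic}(b). Likewise $s\wedge ys\leq t$. Now \W{} gives
$s\leq xs\vee ys$, so $s\leq t$ by distributivity. By symmetry $s=t$.\qed
\end{proof}

The next three lemmas build a countermodel for any two distinct elements of an
algebra. The first adapts a reduction used for finite semigroups in the proof of
Theorem~6 of~\cite{MSS}.

\begin{lemma}\label{lem:quot}
Let $s\neq t$ in a $K$-algebra $A$. Then $A$ has a quotient $B$ in which
$s\neq t$ and
\begin{equation}
xs=xt \quad\text{for all } x\neq\bot. \label{f:crit}
\end{equation}
If $A$ satisfies \Rv{} or \Rw, then $B$ satisfies the same rule.
\end{lemma}
\begin{proof}
By Zorn's lemma there is a submonoid $Z$ of $(A,\times,\bot)$ that is maximal
with the property that $zs\neq zt$ for all $z\in Z$. Put $x\sim y$ if $zx=zy$
for some $z\in Z$, and call $z$ a witness. If $z$ is a witness and $z'\in Z$,
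then $z'z$ and $zz'=zz'z$ are witnesses too. So any finitely many related pairs
have a common witness, and $\sim$ is a congruence by Lemma~\ref{lem:basic}(c).
Let $B=A/{\sim}$. Clearly $s\not\sim t$.

Suppose that the premises of a rule hold in $B$, with common witness $z$. The
rules do not mention $\bot$, so the premises hold in $A$ after each variable is
multiplied on the left by $z$. Applying the rule in $A$ shows that $z$ is a
witness for the conclusion.

Finally, $z\sim\bot$ for all $z\in Z$. So if $x\not\sim\bot$ then $x\notin Z$.
By maximality, $ws=wt$ for some product $w$ of copies of $x$ and members of $Z$,
with at least one factor $x$. Since $w\sim x$, we get $xs\sim xt$.\qed
\end{proof}

Say that a subset $X$ of a $K$-algebra is \emph{prime} if it is upward closed,
omits $\bot$, and respects the connectives in $K$. The last condition means that
$x\wedge y\in X$ iff both $x$ and $y$ are in $X$, and $x\vee y\in X$ iff at
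least one of them is.

\begin{lemma}\label{lem:root}
Let $B$ be a $K$-algebra with elements $s\not\leq t$ satisfying \eqref{f:crit}.
If $\vee\in K$, assume that $B$ satisfies \Rv. Then there is a prime set $U$
with $s\in U$ and $t\notin U$ such that
\begin{equation}
xy\in U \iff x\in U \qquad\text{for all } x\neq\bot \text{ and all } y.
\label{f:root}
\end{equation}
\end{lemma}
\begin{proof}
As $x\leq xy$, only the left to right direction of \eqref{f:root} needs an
argument.

Suppose first that $\vee\in K$. Let $I$ be maximal among the ideals (downward
closed sets closed under $\vee$) that contain $t$ and omit $s$, and let
$U=B\setminus I$. By maximality, $u\in U$ iff $s\leq m\vee u$ for some $m\in I$.
The set $U$ respects $\vee$. If $\wedge\in K$, this description and
distributivity show that it respects $\wedge$. Suppose that $x\neq\bot$,
$x\in I$ and $xy\in U$. Then $s\leq m\vee xy$ for some $m\in I$. By \Rv,
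\eqref{f:crit} and \eqref{l:below},
\[
s\leq m\vee xs=m\vee xt\leq m\vee x\vee t\in I,
\]
a contradiction.

Now let $K=\{\wedge\}$. Call $u$ \emph{good} if $u\neq\bot$ and $us=s$, and let
$U$ be the set of elements lying above a good one. The element $s$ is good. No
good $u$ satisfies $u\leq t$, since that would give $s=us=ut\leq t$. So
$s\in U$ and $t\notin U$. We claim:
\begin{center}
if $u$ is good, $x\neq\bot$ and $u\leq xy$, then $u\wedge x$ is good.
\end{center}
Note that $u\leq us=s$. If $u\wedge x=\bot$, then Lemma~\ref{lem:basic}(d) and
\eqref{f:crit} give
\[
u=u\wedge s=u\wedge xs=u\wedge xt=u\wedge t,
\]
which we have just excluded. Next, $u=u\wedge xy=(u\wedge x)(u\wedge y)$, so
$(u\wedge x)u=u$. Therefore $(u\wedge x)s=(u\wedge x)us=us=s$, proving the
claim.

The claim gives \eqref{f:root}. It also shows that $U$ is closed under $\wedge$:
if $u$ and $u'$ are good, then $u\leq s=u's$, so $u\wedge u'$ is good.\qed
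\end{proof}

\begin{lemma}\label{lem:model}
Let $B$ and $U$ be as in Lemma~\ref{lem:root}. Assign an element of $B$ to each
atom, and let $[F]$ be the resulting value of a $K$-term $F$. There is a Kripke
model whose worlds are subsets of $B$, with root $U$, in which a world $X$
satisfies $F$ iff $[F]\in X$. If $K=\{\vee\}$, or if $B$ satisfies \Rw, it can
be taken to be an $\HT$ interpretation.
\end{lemma}
\begin{proof}
We find a family of prime sets, called \emph{leaves}, whose union is
$B\setminus\{\bot\}$ and such that every leaf $M$ satisfies
\begin{equation}
U\subseteq M, \qquad\qquad xy\in M \iff x\in M \text{ or } y\in M.
\label{f:leaf}
\end{equation}
If $K=\{\vee\}$, the single leaf $B\setminus\{\bot\}$ works, because
$xy=\bot$ iff $x=y=\bot$.

If $\wedge\in K$, take as leaves the maximal filters omitting $\bot$. By Zorn's
lemma they cover $B\setminus\{\bot\}$. For a leaf $M$, we have $x\notin M$ iff
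$m\wedge x=\bot$ for some $m\in M$. If $x,y\notin M$, one $m$ serves for both.
Then $m\wedge xy=\bot$ by \eqref{l:res}, and $m\wedge(x\vee y)=\bot$ when
$\vee\in K$. So $xy\notin M$, and $M$ is prime. If $x\in M$ then $xy\in M$. If
$x\notin M$ and $y\in M$, then $m\wedge xy=m\wedge y\in M$ for a suitable $m$,
so again $xy\in M$. Finally, suppose $u\in U\setminus M$, and take $m\in M$ with
$m\wedge u=\bot$. By Lemma~\ref{lem:basic}(d), $mu=um\geq u$, so $mu\in U$. Then
$m\in U$ by \eqref{f:root}, and so $\bot=m\wedge u\in U$, which is impossible.
This proves \eqref{f:leaf}.

If $B$ satisfies \Rw, then $x,y\neq\bot$ and $x\wedge y=\bot$ would give $s=t$
by \eqref{f:crit}. In that case $B\setminus\{\bot\}$ is a filter, and is the
only leaf.

Place the leaves as maximal worlds above a separate root $U$, and let a world
$X$ satisfy an atom $a$ iff $[a]\in X$. The statement follows by induction on
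$F$. Primeness handles $\bot,\wedge,\vee$, and \eqref{f:leaf} handles $\times$
at the leaves. The root satisfies $\neg F$ iff no world contains $[F]$, that is,
iff $[F]=\bot$. So it satisfies $F\times G$ iff $[F]\in U$, or $[F]=\bot$ and
$[G]\in U$. By \eqref{f:root}, this is equivalent to $[F][G]\in U$.\qed
\end{proof}

It remains to see that the rules are not needed when there are no hypotheses. For
$\{\vee\}$-terms, the key is a correct replacement for the right distributive
law that fails in~\cite{Cab10}.

\begin{proposition}[Right distributivity]\label{prop:right}
$E_{\{\vee\}}$ proves
\begin{equation}
(x\vee y)z=xyz\vee y, \label{l:right}
\end{equation}
and it proves every $\{\vee\}$-term equal to an ODNF.
\end{proposition}
\begin{proof}
Let $u=x\vee y$. By \eqref{l:below} and Lemma~\ref{lem:basic}(a), $uxy=u$.
Therefore $uz=u(xyz)\leq u\vee xyz=xyz\vee y$. Conversely $y\leq uz$. Also
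$xyu=xyx\vee xyy=xy$, so $xyz=(xy)(uz)\leq uz$ by Lemma~\ref{lem:basic}(b).

For the normal form, it suffices to handle the product of two ODNFs. By
\eqref{l:or}, we may take the right factor to be a word $w$. Then
\eqref{l:right} turns $(X\vee w')w$ into $X(w'w)\vee w'$, and we conclude by
induction on the number of disjuncts of the left factor.\qed
\end{proof}

\begin{lemma}\label{lem:eqor}
If $\{\vee\}$-terms $F$ and $G$ are strongly equivalent, then $E_{\{\vee\}}$
proves $F=G$.
\end{lemma}
\begin{proof}
We may assume that $F$ and $G$ are ODNFs whose words have no repeated atoms. Let
$w$ be a disjunct of $F$. We derive $pG\leq G$ for every prefix $p$ of $w$, by
induction on $p$. This is trivial for the empty prefix.

Let $pa$ be a prefix of $w$, where $a$ is an atom. The interpretation
$\tuple{\{a\},\Sigma\setminus\At(p)}$ satisfies $w$, so it satisfies some
disjunct $w'$ of $G$. This means that $w'=uau'$ with $\At(u)\subseteq\At(p)$.
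Then $pu=p$, and so $pa\leq pau'=pw'\leq pG$. By \eqref{l:below} and
\eqref{l:or},
\[
paG\leq p(a\vee G)=pa\vee pG=pG\leq G.
\]
Taking $p=w$ gives $w\leq wG\leq G$. Hence $F\leq G$, and the converse is
symmetric.\qed
\end{proof}

\begin{lemma}\label{lem:eqand}
If $\{\wedge\}$-terms $F$ and $G$ are strongly equivalent, then
$E_{\{\wedge\}}$ proves $F=G$.
\end{lemma}
\begin{proof}
By \eqref{l:res}, every $\{\wedge\}$-term is provably equal to a \emph{list}: a
product $c_1\cdots c_k$, with $k\geq0$, of nonempty conjunctions of atoms. We
identify each conjunction with its set of atoms. If a list $p$ has a factor
$e\subseteq c$, then $c\leq e$, and so
\begin{equation}
pc=pec=pe=p. \label{f:drop}
\end{equation}
We may thus assume that $F$ and $G$ are lists in which no factor includes an
earlier one.

Say that a set $T$ \emph{selects} the first factor of a list that is included in
$T$, if there is one. Then $\tuple{H,T}$ satisfies the list iff $T$ selects a
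factor included in $H$. So strongly equivalent lists make the same selections.
In $F$ and $G$ each factor selects itself. Hence they consist of the same,
pairwise distinct, factors.

If the two orders differ, write $F=p\,c\,q$ and $G=p\,d_1\cdots d_r\,c\,q'$ with
$r\geq1$. Each set $c\cup d_j$ includes a factor of $p$, for otherwise it would
select $c$ in $F$ and some $d_i$ in $G$. Put $p_j=p\,d_1\cdots d_{j-1}$. By
\eqref{f:drop}, $p_jc\wedge p_jd_j=p_j(c\wedge d_j)=p_j$. Let $A$ be the algebra
of terms modulo provable equality. Lemma~\ref{lem:basic}(d), applied in $p_jA$,
gives $p_jd_jc=p_jc\,d_j$. Using this for $j=r,\dots,1$ moves $c$ to the
position just after $p$. We obtain a list provably equal to $G$, with the same
factors and a longer prefix in common with $F$. Repeating the step reaches
$F$.\qed
\end{proof}

\begin{theorem}[main theorem]\label{th:main}
Let $F$ and $G$ be $K$-terms, and let $\Gamma$ be a set of equations between
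$K$-terms. Then $\Gamma\models_L F=G$ iff $F=G$ is derivable from $\Gamma$ in
the following system.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
$K$ & $L=\Int$ & $L=\HT$\\
\hline
$\{\wedge,\vee\}$ & $E_K$ & $E_K$ and \W\\
$\{\wedge\}$ & $E_K$ & $E_K$ and \Rw\\
$\{\vee\}$ & $E_K$ and \Rv & $E_K$ and \Rv\\
\hline
\end{tabular}
\end{center}
When $\Gamma=\emptyset$, the rules \Rw{} and \Rv{} can be omitted.
\end{theorem}
\begin{proof}
Soundness is Proposition~\ref{prop:sound}. Suppose that $F=G$ is not derivable,
and let $A$ be the algebra of $K$-terms modulo derivable equality. It satisfies
the laws and rules of the system. By Lemma~\ref{lem:rules}, it therefore
satisfies \Rv{} whenever $\vee\in K$, and \Rw{} whenever $\wedge\in K$ and
$L=\HT$.

Apply Lemma~\ref{lem:quot} to the classes $s$ of $F$ and $t$ of $G$. Exchanging
$F$ and $G$ if necessary, $s\not\leq t$ in the quotient $B$.
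Lemmas~\ref{lem:root} and~\ref{lem:model} now give a model of $L$ whose root
satisfies $F$ but not $G$. The two sides of a hypothesis have the same value in
$B$, so they hold at the same worlds. Thus $\Gamma\not\models_L F=G$.

The last sentence follows from Lemmas~\ref{lem:eqor} and~\ref{lem:eqand}, since
equivalence in $\Int$ implies equivalence in $\HT$.\qed
\end{proof}

None of the three additions can be dispensed with.

\begin{proposition}[Necessity]
Let $\Sigma$ have at least four atoms. Then $E_{\{\wedge,\vee\}}$ does not prove
\W. For $K=\{\wedge\}$ and for $K=\{\vee\}$, no set of $\HT$-valid equational
laws in the language of $K$-terms is complete for $\HT$ with hypotheses.
\end{proposition}
\begin{proof}
By Lemmas~\ref{lem:eqor} and~\ref{lem:eqand}, for these two $K$ every
$K$-algebra satisfies all the $\HT$-valid laws of its language. So it suffices
to give algebras in which \W, \Rw{} and \Rv{} fail.

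Take the Heyting algebra of the frame with a root and two leaves. Let $x$ and
$y$ each consist of one leaf, let $t=x\vee y$, and let $s$ be the set of all
worlds. Then $x\wedge y=\bot$ and $xs=xt=ys=yt=t\neq s$. This refutes \Rw, and
also \W{} with $z=s$.

For \Rv, take the seven-element lattice generated by the inequalities
$\bot<x<n<m<s<o$ and $n<y<o$. Let $N=\{n,m,s,y,o\}$. Define $\bot v=v$ and
$uv=u$ for all $u\in N$ and all $v$, and put
\[
x\bot=xx=x, \qquad xn=xm=xs=n, \qquad xy=xo=y.
\]
The map $v\mapsto xv$ is idempotent and sends $N$ into $N$, from which
\eqref{l:band} follows. It maps onto the chain $x<n<y$, and the preimages of
$\{x\}$ and $\{x,n\}$ are the principal ideals of $x$ and $s$. So it preserves
joins, and \eqref{l:or} holds. Also $xv\leq v$ for $v\in N$, which gives
\eqref{l:below}. In this $\{\vee\}$-algebra $s\leq o=m\vee xy$, but
$m\vee xs=m<s$.\qed
\end{proof}

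One can see why \W{} is the missing law by stepping outside the language. With
$y=\neg x$ and $z=\top$, it becomes the weak excluded middle
$\neg x\vee\neg\neg x$. De Jongh and Hendriks~\cite{JH03} showed that this axiom
is what must be added to $\Int$ to capture strong equivalence of programs with
negation. Theorem~\ref{th:main} shows that \W{} does the same job when negation
is available only inside $\times$.

\section{Disjunctive LPOD}\label{sec:dlpod}

A DLPOD rule has a conjunction of literals as its body and a combination of
atoms by $\vee$ and $\times$ as its head~\cite{KLOP08}. In this section,
\emph{head} means $\{\vee\}$-term, and the \emph{size} of a head is its number
of atom occurrences. Replacing a head by a strongly equivalent one yields a
strongly equivalent program under the $\HT$ reading.

For atom occurrences $o'$ and $o$ in a head $F$, write $o'\prec o$ if some
subterm $F_1\times F_2$ has $o'$ in $F_1$ and $o$ in $F_2$. This relation is
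transitive. Indeed, the subterms witnessing $o''\prec o'$ and $o'\prec o$ both
contain $o'$, so they are nested, and the outer one witnesses $o''\prec o$.

\begin{definition}[Guards and cones]
The \emph{guard} of an occurrence $o$ of an atom $a$ is the set $g(o)$ of atoms
having an occurrence $o'\prec o$. Its \emph{cone} is $g(o)\cup\{a\}$. The family
of all unions of cones of $F$, including $\emptyset$, is written $\cA(F)$.\qed
\end{definition}

For instance, the cones of $(a\vee b)\times c$ are $\{a\}$, $\{b\}$ and
$\{a,b,c\}$. The cones of an ODNF are the sets of atoms of the nonempty prefixes
of its words.

\begin{lemma}\label{lem:cones}
Let $F$ be a head.
\begin{enumerate}
\item[(a)] $\tuple{H,T}\models F$ iff some atom of $H$ has an occurrence in $F$
whose guard is disjoint from $T$.
\item[(b)] $X\in\cA(F)$ iff $X$ has an enumeration $a_1,\dots,a_k$ in which each
$a_i$ has an occurrence whose guard is included in $\{a_1,\dots,a_{i-1}\}$.
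\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows by induction on $F$, since a head $F_1$ has value $0$ exactly
when $\At(F_1)\cap T=\emptyset$.

For (b), a set with such an enumeration is the union of the cones of the
occurrences used. Conversely, by transitivity, a union of cones is the set of
atoms of a $\prec$-downward closed set of occurrences. Read these from left to
right and keep the first occurrence of each atom.\qed
\end{proof}

\begin{theorem}\label{th:anti}
A head $F$ entails a head $G$ in $\HT$ iff $\cA(F)\subseteq\cA(G)$. The map
$F\mapsto\cA(F)$ induces a bijection between heads over $\Sigma$, up to strong
equivalence, and antimatroids over $\Sigma$.
\end{theorem}
\begin{proof}
The family $\cA(F)$ is closed under union, and so it is an antimatroid by
Lemma~\ref{lem:cones}(b). We claim that
\[
\tuple{H,T}\models F \iff \emptyset\neq X\cap T\subseteq H
\text{ for some } X\in\cA(F).
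\]
From left to right, take the cone of the occurrence given by
Lemma~\ref{lem:cones}(a). From right to left, enumerate $X$ as in (b) and apply
(a) to the first $a_i$ that belongs to $T$. So inclusion of antimatroids implies
entailment.

Conversely, let $a\notin Y$. By (a), the atom $a$ has an occurrence in $F$ with
guard included in $Y$ iff $\tuple{\{a\},\Sigma\setminus Y}\models F$. If $F$
entails $G$, every enumeration as in (b) for $F$ is therefore one for $G$, and
$\cA(F)\subseteq\cA(G)$.

Finally, given any antimatroid, the disjunction of all its feasible words has
precisely the nonempty feasible sets as cones.\qed
\end{proof}

An antimatroid may have exponentially many feasible sets, but the paths of
$\cA(F)$ can be read off from $F$.

\begin{corollary}\label{cor:paths}
If $F$ is a head of size $n$, then $\cA(F)$ has at most $n$ paths, and they can
be listed in polynomial time. A head $G$ is strongly equivalent to $F$ iff every
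cone of $G$ belongs to $\cA(F)$ and every path of $\cA(F)$ is a cone of $G$.
Strong equivalence of heads is decidable in polynomial time.
\end{corollary}
\begin{proof}
Every feasible set is a union of cones. So the paths are exactly the cones that
are not unions of smaller cones. The criterion follows from
Theorem~\ref{th:anti}, and equivalence can be decided by comparing the two lists
of paths.\qed
\end{proof}

\begin{theorem}\label{th:odnf}
From a head $F$ of size $n$ one can compute, in polynomial time, a strongly
equivalent ODNF $F^\circ$ with at most $n$ words, each of length at most $n$. It
is optimal in the following sense: for every $\ell\geq1$, no ODNF strongly
equivalent to $F$ has fewer words of length at least $\ell$. In particular,
$F^\circ$ minimises both the number of words and the size.
\end{theorem}
\begin{proof}
Consider the partitions of the paths of $\cA(F)$ into chains under inclusion.
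Call the largest member of a chain its \emph{top}.

Each partition yields an ODNF. Given a chain $P_1\subset\dots\subset P_r$, find
feasible words for $P_1,\dots,P_r$ as in Lemma~\ref{lem:cones}(b), concatenate
them, and delete every occurrence of an atom after its first. By closure under
union, the result is a feasible word. It has length $|P_r|$ and has every $P_i$
among its cones. By Corollary~\ref{cor:paths}, the disjunction of these words,
one for each chain, is strongly equivalent to $F$.

Conversely, let $G$ be an ODNF strongly equivalent to $F$. Assign each path to a
word of $G$ that has it as a cone. The paths assigned to one word form a chain,
whose top has cardinality at most the length of the word. So it suffices to find
a partition that minimises, for all $\ell$ at once, the number of tops of
cardinality at least $\ell$.

We use Fulkerson's reduction to matchings~\cite{Ful56}. Form a bipartite graph
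with a copy of the paths on each side, and join $P$ on the left to $Q$ on the
right when $P\subsetneq Q$. A matching yields a chain partition by linking each
matched $P$ to its partner. Every partition arises in this way, and the tops are
the unmatched left vertices. The sets of left vertices that can be matched
simultaneously are the independent sets of a matroid~\cite{EF65}.

Scan the paths by nonincreasing cardinality, and add each one to a set $J$ if
$J$ remains independent. Each test is a bipartite matching problem. For every
$\ell$, the members of $J$ of cardinality at least $\ell$ form a maximal
independent set among the paths of cardinality at least $\ell$, and hence one of
maximum size. A matching whose left vertices are exactly $J$ thus gives the
required partition. Finally, the size of an ODNF is the sum over $\ell\geq1$ of
its number of words of length at least $\ell$.\qed
\end{proof}

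The same minimisation problem becomes hard if the result may be nested.

\begin{theorem}\label{th:np}
It is NP-complete to decide, given a head $F$ and a number $k$, whether some
head of size at most $k$ is strongly equivalent to $F$.
\end{theorem}
\begin{proof}
The answer is yes when $k$ is at least the size of $F$, and $\bot$ can be
eliminated from any head containing an atom. So membership in NP follows from
Corollary~\ref{cor:paths}.

For hardness we reduce from vertex cover~\cite{Kar72}. Let $(V,E)$ be a simple
graph with at least one edge, with maximum degree $d$, and whose smallest vertex
cover has $\tau$ vertices. Take the vertices, the edges and a new symbol $z$ as
atoms, and put
\[
F=\Big(\bigvee V\Big)\times z\ \vee\bigvee_{e=\{u,v\}\in E}u\times v\times e,
\qquad b=|V|+2|E|+1.
\]
Let $\mu$ be the least size of a head strongly equivalent to $F$. We show that
\begin{equation}
b+\tau-d-1\ \leq\ \mu\ \leq\ b+\tau. \label{f:gap}
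\end{equation}
Define the \emph{ends} of $z$ to be all the vertices. Then a set belongs to
$\cA(F)$ iff it contains the ends of each of its members from $E\cup\{z\}$.

For the upper bound, assign each edge to one of its ends in a smallest cover
$C$. Replace the edge disjuncts of $F$ by one disjunct
$u\times\bigvee(v\times e)$ for each $u\in C$, where $e=\{u,v\}$ ranges over the
edges assigned to $u$. The antimatroid is unchanged, and the size is $b+\tau$.

For the lower bound, let $G\equiv_s F$. For each $f\in E\cup\{z\}$, the set
consisting of $f$ and its ends is feasible. By Lemma~\ref{lem:cones}(b), $f$ has
an occurrence $o_f$ in $G$ whose guard contains only ends of $f$. The cone of
$o_f$ is feasible, so its guard contains all of them. Let $N_f$ be the outermost
product in $G$ that has $o_f$ in its right argument and some atom in its left
argument. All the occurrences $o'\prec o_f$ lie in $N_f$.

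If $N_f$ and $N_{f'}$ are different subterm occurrences, they are disjoint.
Indeed, $N_{f'}$ cannot lie in the left argument of $N_f$, since
$f'\notin g(o_f)$. Nor can it lie in the right argument, since it was chosen
outermost.

Group the members $f$ of $E\cup\{z\}$ according to $N_f$. Any atom in the left
argument of $N_f$ is a common end of the whole group. So there are at least
$\tau$ groups, and each contains at most $d$ edges. A group of $j$ edges without
$z$ is a star, so its subterm contains at least $j+1$ vertex occurrences. The
subterm of the group of $z$ contains at least $|V|$ vertex occurrences. Adding
the $|E|+1$ occurrences $o_f$, the size of $G$ is at least
\[
(|E|-d)+(\tau-1)+|V|+(|E|+1)=b+\tau-d-1.
\]

Now apply the construction to $d+2$ disjoint copies of the graph, obtaining
numbers $b'$ and $\mu'$. The maximum degree is still $d$, and the cover number
is $(d+2)\tau$. By \eqref{f:gap}, for any integer $h$ we have $\tau\leq h$ iff
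$\mu'\leq b'+(d+2)h$.\qed
\end{proof}

\subsection{Comparison}

The normalisation in~\cite{KLOP08} rewrites $(x\vee y)z$ as $xz\vee yz$. Cabalar
showed that this step does not preserve strong equivalence, and inferred that
reduction to ODNF is not always possible under the $\HT$ reading. That is true
of their rewriting system. However, Proposition~\ref{prop:right} and
Theorem~\ref{th:odnf} show that a strongly equivalent ODNF always exists. It can
also be far smaller than the result of their rewriting.

\begin{example}
The rewriting of~\cite{KLOP08} turns
$(a_1\vee b_1)\times\dots\times(a_n\vee b_n)$ into $2^n$ words. In $\HT$, the
value of this head is the maximum of the first pair that is not identically $0$,
or $0$ if there is none. So it is strongly equivalent to
$a_1b_1\cdots a_nb_n\vee b_1a_1\cdots b_na_n$.\qed
\end{example}

On the algebraic side, the three-valued table of $\times$ is that of the
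\emph{override} operation on partial functions. Margolis, Saliola and
Steinberg~\cite{MSS} proved that the quasi-identities of this three-element
semigroup have no finite basis. Jackson and Stokes~\cite{JS} obtained a finite
equational axiomatisation after adding the \emph{update} operation. Their
operations treat the values $1$ and $2$ symmetrically, whereas $\wedge$ and
$\vee$ do not, so those results do not cover ours. Theorem~\ref{th:main} shows
that adding $\bot$ and either lattice connective restores a finite basis. The
models of Lemma~\ref{lem:model}, with one root and a set of leaves, are familiar
from Lakser's description of the subdirectly irreducible pseudocomplemented
distributive lattices~\cite{Lak71}. Here they have to be constructed without a
pseudocomplement.

On the combinatorial side, it is classical that every antimatroid is generated
by words. In choice theory this is the theorem of Aizerman and
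Malishevski~\cite{AM81}. Danilov and Koshevoy~\cite{DK05} developed it into a
description of the lattice of path-independent choice functions by words, and
represented these functions by labelled partial orders, of which our $\prec$ is
an instance. Merchant and Riggle~\cite{MR12} found antimatroids in the ranking
conditions of Optimality Theory. Edelman and Saks~\cite{ES88} showed that the
least number of generating words is the width of the order on paths, and
Eppstein~\cite{Epp08} gave an algorithm for finding such words.
Theorem~\ref{th:odnf} builds on their approach. It adds that the paths can be
extracted from a nested head, and that all word lengths can be optimised
together with the number of words. We have not found the correspondence with
strong equivalence, the axiomatisations or Theorem~\ref{th:np} in earlier work.

\section{Conclusions}\label{sec:conc}

We have given finite complete systems for ordered disjunction combined with
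$\bot$ and with conjunction, regular disjunction or both. The laws found
in~\cite{Cab10}, over the lattice laws, are exactly the intuitionistic ones, and
\W{} supplies everything that $\HT$ adds. If only one lattice connective is
present, the two logics agree on all equations that hold without hypotheses. We
have also identified DLPOD heads, up to strong equivalence, with antimatroids.
This gives polynomial algorithms for equivalence and for optimal normal forms,
while minimising nested heads is NP-complete.

Our transformations preserve equilibrium models, but nothing here shows that
they preserve preferences among them. A natural next step is to ask for the laws
of $\times$ in the four-valued logic of~\cite{CRT21,CNR22}, where preferences
are part of the semantics.

\end{document}
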